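\documentclass[11pt]{amsart}

\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\ketbra}[2]{| #1 \rangle \langle #2 |}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The partial transposition of random two-boson states]{The partial transposition of random two-boson states:\\ a short proof by counting trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dartois, Nechita and Tanasa determined the asymptotic spectrum of the partial transposition of a random induced state of two bosons, when the dimension of the environment is proportional to the square of the one-particle dimension. It consists of one large eigenvalue and a shifted semicircular bulk. We give a short, self-contained proof of their theorem, with convergence in $L^2$ of the rescaled outlier and of every moment of the bulk. After subtracting the mean, the moments are computed by Wigner's count of trees. The mean is a multiple of the identity plus a rank one matrix, and Weyl's inequalities do the rest.
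\end{abstract}


\maketitle

{\bf Keywords:} random bosonic states, partial transposition, entanglement, semicircle law

\tableofcontents

\section{Introduction}

A quantum system which shares a uniformly random pure state with its environment is described by a normalized Wishart matrix. The resulting \emph{induced ensembles} \cite{ZS01} are a standard model for generic mixed states. When the system is bipartite, a negative eigenvalue of the \emph{partial transposition} of its state certifies entanglement \cite{Per96,HHH96}, so one would like to know the spectrum of this matrix. For two distinguishable particles of dimension $N$ and an environment of dimension proportional to $N^2$, Aubrun \cite{Aub12} showed that it follows a shifted semicircle law as $N\to\infty$.

The state of two bosons is supported on the symmetric subspace of $\C^N\otimes\C^N$. The corresponding \emph{bosonic induced ensemble} was introduced by Dartois, Nechita and Tanasa \cite{DNT21}. The purpose of this note is to give a simple proof of their main result \cite[Theorem 5.1]{DNT21}. Here is an informal version; the precise one is Theorem \ref{thm:main}.

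\begin{theorem}[Dartois, Nechita, Tanasa]
Fix $c>0$, and let $\rho_N$ be a random induced state of two bosons of dimension $N$, with an environment of dimension $M\sim cN^2$. As $N\to\infty$, the partial transposition of $\rho_N$ has
\begin{itemize}
\item one positive eigenvalue of order $1/N$;
\item $N^2-1$ further eigenvalues, whose empirical distribution on the scale $1/N^2$ approaches a shifted semicircle law.
\end{itemize}
\end{theorem}

The only earlier proof we know of is the original one \cite[Sections 6--12]{DNT21}. It removes the outlier by compressing the matrix to the orthogonal complement of the maximally entangled vector. The Wick expansion of the compressed matrix is then bounded using the circuit counting and interlace polynomials of graphs, and its cancellations are found by reducing tensor networks. The outlier requires two further moment computations.

We subtract the mean instead of compressing. The terms which had to cancel are then absent from the start. Each remaining term is a pair of walks on $\{1,\dots,N\}$, which change tensor factor at every step, and the only estimate needed is that a connected graph with $n$ edges has at most $n+1$ vertices. The leading terms are two disjoint copies of one plane tree, which gives the Catalan numbers. This one computation yields both the bulk and the outlier. It uses no Wick formula, graph polynomial or free probability, and it applies unchanged to independent centered entries of variance one with uniformly bounded moments of each order (Remark \ref{rem:universal}).

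The ingredients have clear precedents. The tree count is Wigner's \cite{Wig55}, and the accompanying variance bound is classical; see \cite[Section 2.1]{AGZ10}. The formula for the mean and the idea of using interlacing are in \cite{DNT21}. Aubrun \cite{Aub12} removes the diagonal before expanding moments entry by entry. He then applies the combinatorics of Wishart matrices to each tensor factor separately; symmetrization mixes the factors, and our two walks replace this step. Aubrun and Nechita \cite{AN12} subtract a rank one mean from the realigned Wishart matrix. Lancien, Oliveira Santos and Youssef \cite{LOY23} prove a semicircle law for centered sums of independent matrices $K_m\otimes\overline{K_m}$, with $K_m$ Hermitian. As we do, they use centering to force each index $m$ to occur twice; they evaluate the remaining terms by asymptotic freeness.

Section \ref{sec:model} sets up the model and Section \ref{sec:statement} states the theorem. The moments of the centered matrix are computed in Section \ref{sec:moments}, and the theorem is deduced in Section \ref{sec:proof}. Section \ref{sec:conclusion} contains closing comments.

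\section{The bosonic ensemble and its mean}\label{sec:model}

Write $[N]=\{1,\dots,N\}$. Let $F$ be the flip of the two factors of $\C^N\otimes\C^N$, so that $P_s=(I+F)/2$ projects on the symmetric subspace. The partial transposition is given by $(A^\Gamma)_{ij,kl}=A_{il,kj}$; it maps Hermitian matrices to Hermitian matrices.

\begin{definition}\label{def:model}
Let $G$ be an $N^2\times M$ matrix of independent standard complex Gaussian variables, $\E|G_{ij,m}|^2=1$, and put
$$W=P_sGG^*P_s.$$
The (bipartite) \emph{bosonic induced ensemble} is the law of $\rho_N=W/\Tr W$.
\end{definition}

We call the elements of $[N]$ \emph{vertices} and those of $[M]$ \emph{colors}. An \emph{edge} is an unordered pair $e=\{i,j\}$ of vertices, and it is a \emph{loop} if $i=j$. The entries of $P_sG$ are indexed by \emph{colored edges} $(e,m)$:
$$g_{\{i,j\},m}:=\tfrac12\,(G_{ij,m}+G_{ji,m}).$$
The variables $g_{e,m}$ are independent and centered, their moments of each order are bounded uniformly in $N$, and $\E|g_{e,m}|^2=1/2$ if $e$ is not a loop. In terms of these variables,
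\begin{equation}\label{eq:entries}
(W^\Gamma)_{ij,kl}=\sum_{m=1}^M g_{\{i,l\},m}\,\overline{g_{\{j,k\},m}}.
\end{equation}

Let $|\Omega\rangle=N^{-1/2}\sum_i|ii\rangle$. We have $\E W=MP_s$, $I^\Gamma=I$ and $(F^\Gamma)_{ij,kl}=\delta_{ij}\delta_{kl}$, that is, $F^\Gamma=N\ketbra{\Omega}{\Omega}$. Therefore
\begin{equation}\label{eq:decomposition}
W^\Gamma=Z+\frac M2\,I+\frac{MN}{2}\,\ketbra{\Omega}{\Omega},\qquad\text{where}\quad Z:=W^\Gamma-\E W^\Gamma.
\end{equation}

\section{Outlier and bulk --- statement of the theorem}\label{sec:statement}

Let $\SC_{\mu,\sigma}$ be the semicircle law of mean $\mu$ and variance $\sigma^2$. Its support is $[\mu-2\sigma,\mu+2\sigma]$ and its $p$-th central moment is $\Cat_{p/2}\,\sigma^p$. Here $\Cat_k=\frac1{k+1}\binom{2k}{k}$ is the Catalan number, and $\Cat_{p/2}:=0$ for odd $p$.

\begin{theorem}\label{thm:main}
Fix $c\in(0,\infty)$ and let $N\to\infty$ with $M\sim cN^2$. Let $W$ be as in Definition \ref{def:model}, and denote by $\lambda_1\ge\dots\ge\lambda_{N^2}$ the eigenvalues of $W^\Gamma$. Then
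\begin{itemize}
\item $N^{-3}\lambda_1\to c/2$;
\item for every integer $p\ge1$,
$$\frac1{N^2-1}\sum_{i=2}^{N^2}\left(\frac{\lambda_i}{N^2}\right)^p\longrightarrow\int x^p\,\mathrm d\SC_{c/2,\sqrt c/2}(x).$$
\end{itemize}
Both limits hold in $L^2$, hence also in expectation and in probability.
\end{theorem}

This contains \cite[Theorem 5.1]{DNT21}, which asserts the first limit in probability and the second one for expected moments (the normalization by $N^2-1$ is implicit there). The application to entanglement \cite[Corollary 5.2]{DNT21} follows directly.

\begin{corollary}\label{cor:entangled}
If $M\sim cN^2$ with $0<c<4$, then with probability tending to one $\rho_N^\Gamma$ has a negative eigenvalue, and so $\rho_N$ is entangled.
\end{corollary}
\begin{proof}
Since $c/2-\sqrt c<0$, the Weierstrass approximation theorem provides a real polynomial $h$ with $\int xh(x)^2\,\mathrm d\SC_{c/2,\sqrt c/2}(x)<0$. By Theorem \ref{thm:main}, $\sum_{i\ge2}\lambda_i\,h(\lambda_i/N^2)^2<0$ with probability tending to one.
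\end{proof}

\section{Moments of \texorpdfstring{$Z$}{Z}}\label{sec:moments}

From now on $M\sim cN^2$. The integer $p\ge1$ is fixed, and implied constants do not depend on $N$.

\medskip
\noindent{\bf Pairs of walks.} Start from
$$\Tr Z^p=\sum\ \prod_{t=1}^pZ_{i_{t-1}j_{t-1},\,i_tj_t},\qquad (i_p,j_p)=(i_0,j_0).$$
By \eqref{eq:entries}, the $t$-th factor involves the edges $\{i_{t-1},j_t\}$ and $\{j_{t-1},i_t\}$. These edges line up into two walks of length $p$,
$$u=(u_0,\dots,u_p):=(i_0,j_1,i_2,j_3,\dots),\qquad v=(v_0,\dots,v_p):=(j_0,i_1,j_2,i_3,\dots).$$
The condition $(i_p,j_p)=(i_0,j_0)$ says that both walks are closed if $p$ is even, and that each ends where the other starts if $p$ is odd.

A \emph{configuration} $\kappa$ is such a pair of walks, together with colors $m_1,\dots,m_p\in[M]$. At time $t\in[p]$ each of the two walks makes a \emph{step}, along an edge which receives the color $m_t$. Put
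$$a_t=g_{\{u_{t-1},u_t\},m_t},\qquad b_t=g_{\{v_{t-1},v_t\},m_t},\qquad \xi_t=a_t\overline{b_t}-\E\big[a_t\overline{b_t}\,\big].$$
Substituting \eqref{eq:entries}, we get
\begin{equation}\label{eq:expansion}
\Tr Z^p=\sum_\kappa w(\kappa),\qquad w(\kappa):=\prod_{t\text{ odd}}\xi_t\prod_{t\text{ even}}\overline{\xi_t}.
\end{equation}
By H\"older's inequality, $\E|w(\kappa)|^2=O(1)$ uniformly in $\kappa$. Note also that $\xi_t=a_t\overline{b_t}$ whenever the two steps at time $t$ use different edges.

To treat the mean and the variance together, consider a list of $r\in\{1,2\}$ configurations. Its \emph{graph} consists of the vertices and edges used by its $2r$ walks, ignoring colors and multiplicities. This graph has at most $2r$ connected components. Call the list \emph{admissible} if
\begin{enumerate}
\item[(a)] no color occurs exactly once among its $rp$ colors, and
\item[(b)] no colored edge occurs exactly once among its $2rp$ steps.
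\end{enumerate}

\begin{lemma}\label{lem:admissible}
If $(\kappa_s)_{s\le r}$ is not admissible, then $\E\prod_sw(\kappa_s)=\prod_s\E w(\kappa_s)=0$. If it is admissible and its graph has $k$ components, then it has at most $rp/2$ distinct colors, $rp$ edges and $rp+k$ vertices.
\end{lemma}
\begin{proof}
If a color occurs only once, the corresponding factor $\xi_t$ is centered and independent of all the other factors. If a colored edge $(e,m)$ occurs only once, at time $t$ in one of the configurations, then $\xi_t=a_t\overline{b_t}$. The product of the weights is then the centered variable $g_{e,m}$, or its conjugate, times a function of the other variables. In both cases the expectation is zero. The same argument applies to the single configuration in which this color or colored edge occurs, so the product of the expectations is zero too.

The bounds on colors and edges follow from (a) and (b). Finally, a graph with $n$ edges and $k$ components has at most $n+k$ vertices, with equality exactly when it is a forest.
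\end{proof}

Once the sets of vertices and colors to be used are chosen, there are $O(1)$ lists. Hence
\begin{equation}\label{eq:count}
\#\{\text{lists with $n$ vertices and $q$ distinct colors}\}=O(N^nM^q)=O(N^{n+2q}).
\end{equation}

\medskip
\noindent{\bf Counting trees.} A \emph{contour walk} is a closed walk whose graph is a tree and which crosses each of its edges exactly twice. Its \emph{pairing} matches the two times at which each edge is crossed. The next lemma is classical.

\begin{lemma}\label{lem:contour}
Let $p$ be even. Up to renaming the vertices, there are $\Cat_{p/2}$ contour walks of length $p$, and each is determined by its pairing. Paired times have opposite parities.
\end{lemma}
\begin{proof}
Root the tree at the starting point. Removing an edge disconnects the tree, so the walk crosses each edge first away from the root, reaching a new vertex, and later back. The depth at time $t$ has the parity of $t$, so these two times have opposite parities. Write $+$ for the earlier time of each pair and $-$ for the later one. This gives a Dyck word: its partial sums are nonnegative and its total is zero. The walk is recovered by reading $+$ as ``go to a new child'' and $-$ as ``return to the parent''. This rule turns each of the $\Cat_{p/2}$ Dyck words of length $p$ into a contour walk with that word.
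\end{proof}

\begin{proposition}\label{prop:Z}
For every $p\ge1$, as $N\to\infty$ with $M\sim cN^2$,
$$N^{-2p-2}\Tr Z^p\longrightarrow\Cat_{p/2}\,(c/4)^{p/2}\qquad\text{in }L^2.$$
\end{proposition}
\begin{proof}
\emph{The mean.} By Lemma \ref{lem:admissible}, only admissible configurations contribute to the expectation of \eqref{eq:expansion}, and they have at most $p+2$ vertices and $p/2$ colors. Call one \emph{leading} if it attains both bounds. By \eqref{eq:count}, the others contribute $O(N^{2p+1})$. For odd $p$ there is no leading configuration.

Let $p$ be even and let $\kappa$ be leading. Its graph has $p+2$ vertices, at most $p$ edges and at most two components. It is thus a forest with exactly $p$ edges and two components, so $u$ and $v$ are closed walks on disjoint trees. There are $2p$ steps, so by (b) each edge is crossed exactly twice, with the same color both times. By (a), each of the $p/2$ colors occurs at exactly two times. In other words,
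\begin{quote}
$u$ and $v$ are vertex-disjoint contour walks with the same pairing, and two distinct times have the same color if and only if they are paired.
\end{quote}
Conversely, every such configuration is leading. By Lemma \ref{lem:contour}, their number is
$$\Cat_{p/2}\cdot N(N-1)\cdots(N-p-1)\cdot M(M-1)\cdots(M-p/2+1)\sim\Cat_{p/2}\,c^{p/2}N^{2p+2}.$$
Since the walks are disjoint, $\xi_t=a_t\overline{b_t}$ for all $t$. Since paired times have opposite parities, each variable in $w(\kappa)$ appears once with and once without conjugation. So $w(\kappa)$ is a product of $p$ independent factors $|g_{e,m}|^2$, where no $e$ is a loop, and $\E w(\kappa)=2^{-p}$. This proves the convergence of the mean.

\emph{The variance.} As $\Tr Z^p$ is real,
$$\Var\Tr Z^p=\sum_{\kappa,\kappa'}\big(\E[w(\kappa)w(\kappa')]-\E w(\kappa)\,\E w(\kappa')\big).$$
A term vanishes if $(\kappa,\kappa')$ is not admissible. By independence, it also vanishes if $\kappa$ and $\kappa'$ have no common vertex. In all other cases the graph has at most three components, so Lemma \ref{lem:admissible} allows at most $2p+3$ vertices and $p$ colors. By \eqref{eq:count}, $\Var\Tr Z^p=O(N^{4p+3})=o(N^{4p+4})$.
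\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

We use two cases of Weyl's inequalities \cite[Section III.2]{Bha97}. Let $A,B$ be Hermitian matrices of the same size, with eigenvalues listed in decreasing order, and let $\|\cdot\|$ be the operator norm. Then
\begin{equation}\label{eq:weyl}
|\lambda_1(A+B)-\lambda_1(B)|\le\|A\|,
\end{equation}
and, if $B$ is positive semidefinite of rank one,
\begin{equation}\label{eq:interlacing}
\lambda_i(A)\le\lambda_i(A+B)\le\lambda_{i-1}(A)\qquad(i\ge2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:decomposition}, $N^{-2}W^\Gamma=A+B$, where
$$A=\frac{Z}{N^2}+\frac{M}{2N^2}\,I,\qquad B=\frac{M}{2N}\,\ketbra{\Omega}{\Omega}.$$
Since $M/(2N^2)\to c/2$, Proposition \ref{prop:Z} and the binomial formula give, for every $p\ge1$,
\begin{equation}\label{eq:A}
N^{-2}\Tr A^p\longrightarrow\int x^p\,\mathrm d\SC_{c/2,\sqrt c/2}(x)\qquad\text{in }L^2.
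\end{equation}
In particular, for every $p\ge1$,
\begin{equation}\label{eq:norm}
\E\|A\|^{2p}\le\E\Tr A^{2p}=O(N^2).
\end{equation}

\emph{The outlier.} By \eqref{eq:weyl},
$$\left|\frac{\lambda_1}{N^3}-\frac{M}{2N^2}\right|\le\frac{\|A\|}{N}.$$
The fourth moment of the right hand side is $O(N^{-2})$ by \eqref{eq:norm}. So $N^{-3}\lambda_1\to c/2$ in $L^4$, and hence in $L^2$.

\emph{The bulk.} Let $\alpha_1\ge\dots\ge\alpha_{N^2}$ be the eigenvalues of $A$. By \eqref{eq:interlacing}, for $i\ge2$ the number $\lambda_i/N^2$ lies in $[\alpha_i,\alpha_{i-1}]\subseteq[-\|A\|,\|A\|]$. The mean value theorem and a telescoping sum give
\begin{equation}\label{eq:comparison}
\left|\sum_{i=2}^{N^2}\left(\frac{\lambda_i}{N^2}\right)^p-\Tr A^p\right|
\le|\alpha_1|^p+p\|A\|^{p-1}\sum_{i=2}^{N^2}(\alpha_{i-1}-\alpha_i)
\le(2p+1)\|A\|^p.
\end{equation}
By \eqref{eq:norm}, the right hand side has $L^2$ norm $O(N)$. Dividing by $N^2-1$ and using \eqref{eq:A} completes the proof.
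\end{proof}

\begin{remark}
With a compression, interlacing gives no lower bound on $\lambda_{N^2}$, which must be treated separately. The estimate used for this in \cite[Section 12]{DNT21} is $\E(\lambda_{N^2}/N^2)^4=o(N^4)$. By itself, it makes the contribution of this eigenvalue to the $p$-th moment negligible only for $p\le2$. Here the perturbation $B$ is positive, so $\lambda_{N^2}/N^2\ge\alpha_{N^2}$, and \eqref{eq:comparison} covers all $p$.
\end{remark}

\begin{remark}\label{rem:universal}
We have used only that the entries of $G$ are independent and centered, that $\E|G_{ij,m}|^2=1$, and that for each $k$ the moments $\E|G_{ij,m}|^k$ are bounded uniformly in $i,j,m$ and $N$. Theorem \ref{thm:main} therefore holds for any real or complex entries with these properties.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The three terms of \eqref{eq:decomposition} account for the three features of the spectrum. The centered matrix gives the semicircle, the identity in $P_s$ gives the shift, and the flip in $P_s$ gives the outlier. Once they are separated, the bosonic symmetry causes no difficulty: it says that the variables are indexed by unoriented edges, which is exactly the setting of Wigner's argument.

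Like \cite{DNT21}, we work with moments of fixed order. These do not locate the smallest eigenvalue, so we make no claim on the question, left open there, of whether $\rho_N^\Gamma$ is positive semidefinite with high probability when $c>4$.

\end{document}
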